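# Time–Memory Tradeoffs for Iterative Abstraction in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative abstraction solves a Markov decision process (MDP) by repeatedly turning policies for its regions into abstract actions and solving the semi-Markov decision process (SMDP) that they define. This paper asks how many old abstract actions must be kept. Consider a discounted MDP with a fixed partition into regions, $k$ entrances, and at most $A$ abstract actions per entrance. If nothing is discarded, $kA$ iterations suffice. Suppose instead that each entrance keeps at most $c\le A/256$ actions, including the one in current use, and that regions are updated one at a time, largest Bellman error first. Then there are MDPs on which every discarding rule, even one that knows the whole model, needs $(A/c)^{\Omega(k)}$ iterations. These MDPs have polynomial size and a discount factor exponentially close to 1. When $c$ is at least logarithmic in $k$, a randomized rule nearly matches this bound under any order of updates, with $kA\cdot O((A/c)\log A)^k$ iterations. Updating all regions at once changes the tradeoff: a randomized rule with $c=O(\sqrt{2^kkA\log A})$ then finishes in $3\cdot2^kkA$ rounds.

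## 1 Introduction

Temporal abstraction replaces a region of an MDP by a few abstract actions, each of which summarizes one policy for crossing the region. What remains is a smaller SMDP over the states that connect the regions (Forestier & Varaiya 1978). Parr (1998a) made this step the basis of *iterative abstraction*. The algorithm solves the reduced SMDP, uses its values to find a better policy for some region, adds that policy to a cache, and repeats. His Theorem 5 shows that it reaches an optimal policy provided that no suboptimal region is neglected forever.

The cache is the weak point. It grows at every iteration, and Parr observes that too many abstract actions can make the reduced problem harder than the original. The obvious remedy is to prune it. Dean and Lin (1995) keep only the newest policies, while other methods accumulate policies for reuse (Parr 1998b; Watanabe et al. 2024). Pruning preserves convergence as long as the current solution is kept. The question is what it costs, and whether a sufficiently clever rule can avoid the cost.

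This paper gives three answers for a fixed partition with $k$ entrances, at most $A$ abstract actions per entrance, and a cache of $c$ actions per entrance.

- If regions are updated one at a time in order of Bellman error, no rule avoids the cost. For $A\ge256c$, every rule can be forced to take $(A/c)^{\Omega(k)}$ iterations. Thus a cache that holds a constant fraction of all abstract actions can need exponentially many iterations where a full cache needs $kA$.
- Keeping a random sample is nearly the best possible rule. If $c$ is at least logarithmic in $k$, it takes $kA\cdot O((A/c)\log A)^k$ iterations under any order of updates.
- If all regions are updated at once and $k$ is fixed, a randomized rule with a cache of size $O(\sqrt{A\log A})$ needs only $O(A)$ rounds. The first result shows that this is impossible for updates in order of Bellman error once $k\ge5$.

The closest earlier lower bounds are for policy iteration, which is the case $c=1$ (Melekopoglou & Condon 1994; Fearnley 2010; Fearnley & Savani 2015; Disser & Mosis 2023; Zhong & Ye 2026). They do not address algorithms that retain old actions and optimize over them. The bound proved here holds for all rules for doing so.

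Section 2 reviews abstract actions and Section 3 defines the algorithm with bounded caches. Section 4 shows how to build MDPs from triangular systems of equations. Section 5 proves the three results and relates each to earlier work, and Section 6 discusses what remains open.

## 2 Regions and Abstract Actions

Consider a finite MDP with discount factor $\beta<1$ whose states are partitioned into regions. An *entrance* is a state that can be reached in one step from another region. A deterministic stationary policy for a region, started at an entrance $s$ and followed until it leaves the region, defines an *abstract action* $a$ at $s$. Its return is a linear function of the entrance values (Parr 1998a, Theorem 2):

$$Q_a(V)=R_a+\sum_{s'}w_a(s')V(s'),\qquad w_a(s')\ge0,\qquad\sum_{s'}w_a(s')\le\beta .$$

Regions without choices can be eliminated by substitution. This preserves the form above, although an action may then lead back to its own entrance. Let $k$ be the number of entrances that remain, and let $A$ bound the number of abstract actions at each. Four rooms joined in a ring by four doors, for example, have $k=8$.

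The *advantage* of an action $a$ at $s$ is

$$D_a(V)=Q_a(V)-V(s),$$

and $a$ is *improving at $V$* if $D_a(V)>0$. The *Bellman error* of an entrance is the largest advantage of its actions, and that of a region is the largest over its entrances. To *solve a region against $V$* is to find its optimal policy with the outside values fixed by $V$. This yields an action of largest advantage at each of its entrances.

A *high-level policy* picks one abstract action per entrance. Its value is optimal exactly when no action is improving at that value. The following standard fact will be used twice.

**Lemma 1** *Suppose that the largest entry of $V-U$ is positive and is attained at $s$. Then $D_a(U)>D_a(V)$ for every action $a$ at $s$.*

**Proof** With $\Delta=V-U$, we have $D_a(V)-D_a(U)=\sum_{s'}w_a(s')\Delta(s')-\Delta(s)\le(\beta-1)\Delta(s)<0$. ■

## 3 Iterative Abstraction with Bounded Caches

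Each entrance $s$ has a cache $\Pi_s$ of abstract actions. Solving the reduced SMDP gives the unique $V$ with $V(s)=\max_{a\in\Pi_s}Q_a(V)$ for all $s$, and a policy $\hat\pi$ that attains these maxima. The algorithm below is Parr's, with a discarding step added.

```
Each cache holds one initial abstract action
π̂, V ← solution of the reduced SMDP
Repeat while some region has positive Bellman error
  Choose one or more such regions
  Solve them against V and cache the resulting actions
  π̂, V ← solution of the reduced SMDP
  Discard actions not used by π̂, leaving at most c per entrance
```

A *discarding rule of capacity $c$* is any way of performing the last line. It may use randomness, unlimited computation and complete knowledge of the MDP. A discarded action returns to the cache only if a region solve produces it again.

Discarding leaves $V$ unchanged, and no cached action is improving at $V$. Each iteration keeps the old $\hat\pi$ and adds an improving action, so $V$ rises somewhere and falls nowhere. No policy repeats, and the algorithm therefore stops within $A^k$ iterations. If nothing is discarded, each iteration adds a new action and $kA$ iterations suffice.

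Two ways of choosing regions will be compared. For $0<\theta\le1$, a *$\theta$-prioritized* strategy chooses a region whose Bellman error is at least $\theta$ times the largest. This is the principle behind prioritized sweeping (Moore & Atkeson 1993). With $\theta=c=1$ and one entrance per region, it is Dantzig's pivot rule. The *sweeping* strategy solves every region with positive Bellman error against the same $V$. With $c=1$ it is Howard's policy iteration on the SMDP.

## 4 From triangular systems to regions

Transition probabilities must be nonnegative, which is inconvenient when designing examples. A change of coordinates removes this restriction for triangular systems. The idea is that of the deformed products used in lower bounds for the simplex method (Amenta & Ziegler 1999).

A *triangular system* has variables $z_1,\dots,z_k$, each with a finite set of actions. An action $a$ of $z_i$ has a *rate* $\lambda_a\in(0,1]$ and a *height* $h_a(z)$. The height is an affine function of $z_{i-1}$ and $z_{i-2}$, where these exist. Its linear coefficients may have either sign, and are at most $L\ge1$ in absolute value.

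**Lemma 2** *Let $\varepsilon=1/(8kL)$. For every triangular system there is a discounted MDP with $2k+1$ states, divided into $k$ one-state regions and one region without choices, with the following property. The abstract actions of region $i$ are the actions of $z_i$, and under an invertible linear change of coordinates between $V$ and $z$,*

$$D_a(V)=\varepsilon^k\lambda_a\,\bigl(h_a(z)-z_i\bigr).\tag{1}$$

*For rational data, the description of the MDP has size polynomial in that of the system.*

**Proof** Put $\gamma=1/(4k)$ and relate $V$ to $z$ by

$$V(i)=\varepsilon^iz_i+\gamma\sum_{l<i}V(l).$$

Let $a$ be an action of $z_i$, and express $\varepsilon^ih_a(z)$ in terms of $V$. Only the $V(l)$ with $l<i$ appear, each with a coefficient of absolute value at most $L(\varepsilon+\varepsilon^2)\le\gamma$. Hence

$$\varepsilon^i\bigl(h_a(z)-z_i\bigr)=\varepsilon^ih_a(0)+\sum_{l<i}u_lV(l)-V(i),$$

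where $0\le u_l\le2\gamma$, and so $\sum_lu_l\le1/2$. Let $\mu_a=\lambda_a\varepsilon^{k-i}\in(0,1]$, and set

$$R_a=\mu_a\varepsilon^ih_a(0),\qquad w_a(i)=1-\mu_a,\qquad w_a(l)=\mu_au_l\quad(l<i),$$

with all other weights zero. These choices give (1). The weights are nonnegative and sum to at most $1-\mu_a/2$. This is at most $\beta^2$ for $\beta=1-\frac14\min_a\mu_a$.

The MDP has states $1,\dots,k$, corridor states $1',\dots,k'$, and an absorbing state without reward. Action $a$ at $i$ earns $R_a$, moves to $l'$ with probability $w_a(l)/\beta^2$, and otherwise moves to the absorbing state. State $l'$ earns nothing and moves to $l$. Each state $i$ is a region, and the other states form the region without choices. Eliminating that region gives the required $R_a$ and $w_a$. ■

By (1), the reduced SMDP is solved by computing

$$z_i=\max_{a\in\Pi_i}h_a(z)\tag{2}$$

for $i=1,\dots,k$ in turn. In particular, adding an action for $z_i$ does not change any earlier variable. The rates play no part in (2). They determine only which region has the largest Bellman error and which action a region solve returns.

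## 5 Discarding abstract actions

### 5.1 Prioritized methods

The lower bound uses a stack of counters. Each counter has $N$ families of actions, and the value of the preceding counter selects the one family that is useful. If the cache holds no action of that family, the counter must climb through the family one step at a time, and each step restarts the counters after it. A cache can prevent this for $c$ families. The construction ensures that every counter keeps meeting many more than $c$, whichever ones the rule saves.

**Theorem 1** *Let $k=2d+1\ge3$, $c\ge1$, $A\ge256c$ and $0<\theta\le1$, and put*

$$r=\left\lfloor\min\left\{\frac{A}{64c},\ \frac{\sqrt A}{8}\right\}\right\rfloor\ge2 .$$

*There is a discounted MDP with $2k+1$ states, a partition with $k$ one-state regions of at most $A$ actions each and one region without choices, and an initial policy, such that every $\theta$-prioritized strategy with every discarding rule of capacity $c$ takes at least*

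$$2c\,r^{(k-1)/2}$$

*iterations. The same holds for the strategy that chooses the first region with positive Bellman error in a certain fixed list. The description of the MDP has size polynomial in $k$, $A$ and $\log(1/\theta)$.*

**Proof** Put $g=\max\{2,\lceil c/r\rceil\}$, $N=4rg$ and $p=8r$. Then $p\le N$ and $c\le rg\le2\max\{r,c\}$, so

$$Np\le64r\max\{r,c\}\le A .$$

Call the integers $1,\dots,N$ *labels*.

*The successor table.* We give each label $n$ a set of $p$ successor labels $\sigma(n,1)<\dots<\sigma(n,p)$ such that

$$\text{any }g\text{ distinct labels have more than }N/2\text{ distinct successors in all.}\tag{3}$$

To see that this is possible, choose the successor sets independently and uniformly at random. The probability that all successors of $g$ given labels lie in a given set of $N/2$ labels is at most $2^{-pg}=4^{-N}$. There are fewer than $4^N$ such pairs of sets, so some table satisfies (3).

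*The system.* The variables, in order, are

$$x_0,\ y_0,\ x_1,\ y_1,\ \dots,\ x_{d-1},\ y_{d-1},\ x_d .$$

Call the $x_i$ *counters* and the $y_i$ *followers*. Write $\tau_n(x)=2nx-n^2=x^2-(x-n)^2$. In the table below, $n$ ranges over the labels.

| variable | action | height | rank |
|---|---|---|---|
| $x_0$ | $j\in\{1,\dots,N\}$ | $j$ | $d+dN+j$ |
| $y_i$ | $n$ | $\tau_n(x_i)$ | $i+1$ |
| $x_i$, $i\ge1$ | $(n,j)$, $j\in\{1,\dots,p\}$ | $\sigma(n,j)-N\bigl(y_{i-1}-\tau_n(x_{i-1})\bigr)$ | $d+(d-i)N+j$ |

The actions $(n,1),\dots,(n,p)$ of a counter form its *family $n$*. Initially $x_0$ has action 1 and the other variables have arbitrary actions.

Whatever the caches contain, (2) shows by induction that all variables and heights are integers of absolute value at most $Z=(4N^3)^k$. Let $K=\lceil4Z/\theta\rceil$, give each action of rank $\rho$ the rate $K^{-\rho}$, and apply Lemma 2 with $L=2N^2$. The resulting MDP has the stated size, and no region has more than $Np\le A$ actions.

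*The order of updates.* By (1), an improving action of rank $\rho$ has advantage at least $\varepsilon^kK^{-\rho}$. An action of greater rank has advantage at most $2Z\varepsilon^kK^{-\rho-1}<\theta\varepsilon^kK^{-\rho}$. Different regions have disjoint sets of ranks, and these increase along the list

$$y_0,\ y_1,\ \dots,\ y_{d-1},\ x_d,\ x_{d-1},\ \dots,\ x_0 .$$

A $\theta$-prioritized strategy must therefore choose the first region in this list that has an improving action. The region solve returns the highest of its improving actions of least rank. In particular, the two strategies in the theorem coincide.

Call a solution *settled* if no follower has an improving action. Counters are updated only at settled solutions. Let $n_i$ be the label nearest to the integer $x_i$. At a settled solution $y_i=\tau_{n_i}(x_i)$, and this exceeds every other $\tau_n(x_i)$ by at least 1. So for $i\ge1$, the action $(n,j)$ of $x_i$ has height $\sigma(n,j)\ge1$ if $n=n_{i-1}$, and height at most 0 otherwise. At a settled solution there are thus two cases.

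1. The cache of $x_i$ holds no action of family $n_{i-1}$. Then $x_i\le0$, and updating $x_i$ adds $(n_{i-1},1)$.
2. The highest cached action of that family is $(n_{i-1},j)$. Then $x_i=\sigma(n_{i-1},j)$, and $\hat\pi$ uses this action. If $j<p$, updating $x_i$ adds $(n_{i-1},j+1)$. If $j=p$, then $x_i$ has no improving action.

*Passes.* For $1\le i\le d+1$, cut the sequence of solutions at every update of one of $x_0,\dots,x_{i-1}$. Call the pieces *$i$-passes*. Each $i$-pass ends with a settled solution, since it is followed by a counter update or by termination.

From the first settled solution of an $i$-pass to its end, the counters $x_0,\dots,x_{i-1}$ and their followers keep their values. Indeed, these counters are not updated, their followers have no improving actions, and neither discarding nor updating a later variable affects them. Define the *label* of the pass to be $n_{i-1}$ during this time.

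For $i\le d$, cases 1 and 2 show that

$$\text{actions of family }n\text{ enter the cache of }x_i\text{ only during }i\text{-passes with label }n.\tag{4}$$

Call an $i$-pass with label $n$ *cold* if the cache of $x_i$ holds no action of family $n$ when the pass begins. In a cold pass the updates of $x_i$ add $(n,1),(n,2),\dots$ in order, because the latest of these is used by $\hat\pi$ and cannot be discarded. The pass cannot end before $(n,p)$ is added, because $x_i$ precedes $x_0,\dots,x_{i-1}$ in the list. Each of these updates starts an $(i+1)$-pass. Hence

$$\text{a cold }i\text{-pass with label }n\text{ contains }(i+1)\text{-passes with labels }\sigma(n,1),\dots,\sigma(n,p).\tag{5}$$

*Counting.* Call a run of consecutive $i$-passes *rich* if it contains more than $N/2$ distinct labels. We claim that there are $r^{i-1}$ disjoint rich runs of $i$-passes for each $1\le i\le d+1$.

The counter $x_0$ takes the values $1,\dots,N$ in order, so the 1-passes form one rich run. Now take a rich run of $i$-passes with $i\le d$. When it begins, the cache of $x_i$ meets at most $c$ families. By (4), for every other label that occurs in the run, the first pass with that label is cold. The run therefore contains more than $N/2-c\ge rg$ cold passes with distinct labels.

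Take $rg$ of these and divide them, in order of time, into $r$ batches of $g$. The batches span disjoint stretches of time. By (5) and (3), the $(i+1)$-passes in each stretch form a rich run. This proves the claim.

There are thus at least $r^d(N/2+1)$ passes of level $d+1$. Every one after the first begins with an iteration of its own, so the number of iterations is at least $r^dN/2\ge2c\,r^d$. ■

Since $r\ge\lfloor\sqrt{A/(64c)}\rfloor$ and $r\ge2$, the bound is $(A/c)^{\Omega(k)}$. An even $k$ can be handled by adding an unused region. For a concrete case, let $A=256c$ with $c\ge4$. Then $r=4$, and every rule takes at least $c\,2^k$ iterations, while a full cache takes at most $256ck$.

The theorem also covers choosing a region at random with probability proportional to its Bellman error. With $\theta=\delta/(kA^k)$, this strategy follows the list throughout the run with probability at least $1-\delta$.

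The discount factor in the example is exponentially close to 1. Some such dependence is unavoidable, since Dantzig's rule is polynomial for a fixed discount (Ye 2011). The successor table is a disperser in the sense of Sipser (1988). Counting misses over stretches with many distinct requests is the usual argument for paging (Sleator & Tarjan 1985), and multiplying the cost of recomputation from level to level is familiar from pebbling (Lengauer & Tarjan 1982).

Memory lower bounds for convex optimization (Marsden et al. 2022; Yu & Blanchard 2026) are of a different kind. They limit the bits stored by an arbitrary algorithm and hide the instance behind an oracle. Here the instance is known, and the limit is on the size of the reduced problem. The effect that the proof exploits has been seen in column generation, where short retention leads to repeated regeneration of discarded columns (Marshall, Shah, & Dey 2026).

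### 5.2 Sampling methods

A rule that knows nothing about the model comes close to the lower bound. Call an action *seen* once it has entered a cache. When an action is first seen, *mark* it with probability $q$, and never discard a marked action.

The region choices and all tie-breaking may depend on everything that has happened so far, including earlier marks. Throughout, $0<\delta\le1/2$.

**Lemma 3** *Suppose that $0<q<1$ and $4qA\ge3\ln(2k/\delta)$, and let $b=\lceil(k/q)\ln(2A/\delta)\rceil$. With probability at least $1-\delta$, both of the following hold throughout the run.*

*(a) Each entrance has fewer than $4qA$ marked actions.*

*(b) Whenever a solution $V$ is computed, fewer than $b$ of the actions seen so far are improving at $V$.*

**Proof** The number of marked actions at an entrance is dominated by a binomial variable with mean $qA$. By the Chernoff bound, it reaches $4qA$ with probability at most $(e/4)^{4qA}\le\delta/(2k)$. So (a) fails with probability at most $\delta/2$.

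Fix a high-level policy $\pi$, and list the actions that are improving at its value in the order in which they are first seen. Each mark is independent of the past. The probability that the list reaches length $b$ with its first $b$ members unmarked is therefore at most $(1-q)^b\le\delta/(2A^k)$. With probability at least $1-\delta/2$, this happens for none of the at most $A^k$ policies. When $\pi$ occurs as $\hat\pi$, every marked action is cached and hence not improving. This gives (b). ■

In the two theorems below, the rule discards arbitrarily if it would otherwise exceed its capacity. The proofs show that this does not occur on the event of Lemma 3.

**Theorem 2** *Let $3\ln(2k/\delta)\le c\le A$. Mark with probability $q=c/(4A)$, and keep only the marked actions and those of $\hat\pi$. For every discounted MDP, every fixed partition and every way of choosing regions, with probability at least $1-\delta$ this rule of capacity $c$ finishes within*

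$$kA\left(\frac{14A}{c}\,\ln\frac{2A}{\delta}\right)^{k}$$

*iterations.*

**Proof** Assume (a) and (b). Each entrance keeps at most $c-1$ marked actions and one more, so the capacity is respected.

The set of seen actions takes at most $kA$ different values during the run. Consider the period in which it equals $S$. Assign to each solution of this period the vector that counts, at each entrance, the improving actions in $S$.

Let $U$ and $V$ be two solutions of the period, with $V$ the later, and let $s$ maximize $V-U$. By Lemma 1, every action at $s$ that is improving at $V$ is improving at $U$. So is the action used at $s$ by the policy for $V$, which lies in $S$ and has advantage zero at $V$. The two count vectors therefore differ at $s$.

By (b), the entries of each vector sum to less than $b$. The period thus has at most $\binom{b+k}{k}\le\bigl(e(1+b/k)\bigr)^k$ solutions. Finally,

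$$1+\frac bk\le2+\frac{4A}c\ln\frac{2A}\delta\le\frac{5A}c\ln\frac{2A}\delta,$$

and $5e<14$. ■

Suppose that $k\ge3$, $c\ge3\ln(4k)$ and $A/c\ge\max\{256,\ln A\}$, and take $\delta=1/2$. Theorems 1 and 2 then place the worst case of the best rule, under prioritized updates, between $(A/c)^{\Omega(k)}$ and $kA\,(A/c)^{O(k)}$.

The use of a random sample to limit the number of violated constraints is due to Clarkson (1995). The union bound that makes it valid when the actions arrive adaptively follows Ben-Eliezer and Yogev (2020). The count vector is the refined index of Gärtner, Morris and Rüst (2008).

### 5.3 Sweeping methods

A sweep returns an improving action at every entrance that has one. This extra information lets a much smaller cache do almost as well as a full one when $k$ is small. If the same set of entrances is improvable in two rounds, the later round must return an action that was already improving in the earlier one. Sampling makes such actions scarce, so the cache can afford to hold them.

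**Theorem 3** *Let $M=\sqrt{2^kkA\ln(2A/\delta)}$ and $c\ge7M$. There is a randomized discarding rule of capacity $c$ with which, for every discounted MDP and every fixed partition, the sweeping strategy finishes within $3\cdot2^kkA$ rounds with probability at least $1-\delta$.*

**Proof** If $c\ge A$, keep everything. Otherwise $A>7M$, and the definition of $M$ gives

$$M>7\cdot2^kk\ln(2A/\delta)\ge14\cdot2^k .$$

Mark with probability $q=M/A$. Lemma 3 applies with $b=\lceil M/2^k\rceil$. Assume (a) and (b).

The *pattern* of a round is the set $J$ of entrances with positive Bellman error at its starting solution $V$. For each pattern that has occurred, the rule stores a reference solution $U_J$ and a list $W_J$ of actions. In a round with pattern $J$ it does the following.

1. If $J$ is new or $W_J$ has $2b$ members, set $U_J=V$ and empty $W_J$.
2. Append to $W_J$ one action returned in this round that is improving at both $V$ and $U_J$.
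3. At the end of the round, keep the marked actions, the members of all lists, and the actions of $\hat\pi$.

Step 2 is always possible. This is clear if $U_J=V$. Otherwise let $s$ maximize $V-U_J$, whose largest entry is positive. The action used at $s$ by the policy for $V$ has advantage zero at $V$, so by Lemma 1 it is improving at $U_J$. The round that started at $U_J$ also had pattern $J$, and hence $s\in J$. The action returned at $s$ in the present round is therefore improving at $V$, and by Lemma 1 it is improving at $U_J$.

The members of a list are distinct. Those already on it are cached, and so are not improving at $V$.

Each entrance keeps fewer than $4M$ marked actions, one action of $\hat\pi$, and at most $2^k\cdot2b\le2M+2^{k+1}$ listed actions. The total is less than $7M$, so the capacity is respected.

Now fix $J$. Every round with this pattern appends one action to a list for $J$. All members of a list are improving at its reference solution. By (b), fewer than $b$ of them had been seen when that solution was computed. A list that reaches length $2b$ therefore has more than $b$ members that were first seen while it was being built.

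The lists for $J$ are built in disjoint periods, so at most $kA/b$ of them reach length $2b$. These account for at most $2kA$ rounds. There is at most one other list, and it has at most $kA$ members. Summing over the fewer than $2^k$ patterns gives the bound. ■

The theorem is useful when $A$ is large compared with $2^k$, which is the case of a few large rooms joined by narrow doors. Fix an odd $k$, let $A$ grow, and take $\delta=1/2$ and $c=\lceil7M\rceil=\Theta(\sqrt{A\log A})$. Sweeping then takes $O(A)$ rounds of at most $k$ region solves each. With the same capacity, Theorem 1 shows that prioritized updates can take

$$A^{(k+1)/4-o(1)}$$

iterations under every discarding rule.

Comparing rounds by their sets of improvable states comes from Mansour and Singh (1999). For $c=1$ it gives a bound of order $A^k/k$, whose constant was improved by Hollanders et al. (2016). A square-root balance between a sample and its violators also appears in Clarkson's algorithm, which tests every constraint against each solution. The rule above has access only to the actions that region solves return.

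## 6 Discussion

Iterative abstraction converges under any pruning that keeps the current solution, but its speed does not survive pruning. Under prioritized updates, no choice of which actions to keep avoids $(A/c)^{\Omega(k)}$ iterations in the worst case, and a random sample is nearly as good as any choice. Under sweeps with few entrances, roughly the square root of the number of abstract actions is enough. A method that solves every region in order to rank them has good reason to cache all of the results.

Theorem 1 is a statement about this algorithm on a fixed partition, with the stated ways of choosing regions. Its MDPs are easy to solve directly, and it does not apply to every order of updates. Theorems 2 and 3 use only that a region solve returns an improving action at each entrance that has one, so they also cover approximate region solves with that property. Their rules keep side information, namely one bit per seen action and the reference solutions. This does not enlarge the reduced SMDP, and the lower bound allows any amount of it.

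Several gaps remain. For $c\ge\sqrt A$ the exponent of $A/c$ lies between about $k/2$ and $k$, and the logarithm in Theorem 2 may be unnecessary. Theorem 3 requires all regions to be solved against the same values, and its proof does not cover round-robin updates with a new SMDP solution after each region. Finally, no lower bound is proved here for sweeps. It is open whether they need caches of size $\sqrt A$, or the factor $2^k$, under the best discarding rule.
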